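# ORDER PRESERVING MINIMAX LOCATION ESTIMATES

Claude

*Autonomous unpublished manuscript*

A location functional is order preserving if it does not decrease when the distribution becomes stochastically larger. The least Hellinger sensitivity of such a functional is found at every density $g$ on the line. It equals $2I_*(g)^{-1/2}$, where $I_*$ is Fisher information computed from monotone scores only. When Fisher information is finite, the order requirement costs nothing exactly if $g$ is log-concave. One functional attains the bound at all symmetric densities at once. It is order preserving, affine equivariant, weakly continuous, and Hellinger differentiable at every density. Its value at the empirical distribution has asymptotic variance $1/I_*$ at every symmetric density, while no order preserving translation equivariant estimator has variance below $1/(nI_*)$ at any sample size $n$. Symmetry cannot be dropped: no location functional differentiable at all log-concave densities is within a constant factor of the bound at all of them.

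*AMS subject classifications.* Primary 62G35; Secondary 62G20.

*Key words and phrases.* Measures of location, stochastic order, Hellinger metric, minimax robust, adaptive estimation, log-concave density.

**1. Introduction.** Bickel and Lehmann (1975) asked two things of a measure of location. It should commute with affine maps of the line, and it should not decrease when the distribution becomes stochastically larger. They called a measure robust if it is weakly continuous, and they compared measures of types M, L and R by the precision with which each can be estimated.

Beran (1977) kept only translation equivariance. He judged a functional at a density $g$ by the norm of its derivative in the Hellinger metric, and showed that the least possible norm is $2I(g)^{-1/2}$ when the Fisher information $I(g)$ is finite. For a given smooth shape he built a functional, differentiable at every density, which attains this minimax value. The functional is tied to that shape and is estimated through a kernel density estimate. It also violates the order axiom, as we note in Section 3.

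That axiom is itself a robustness property. A translation equivariant estimator is nondecreasing in each observation if and only if, for every $d$, moving each observation by at most $d$ changes the estimate by at most $d$ (Crandall and Tartar (1980)). Order preservation is thus the best possible protection against rounding and grouping, which are not small perturbations in the Hellinger metric.

The rank estimators of Hodges and Lehmann (1963) with monotone scores preserve order, and the scores can be chosen for efficiency at one symmetric log-concave shape. The adaptive estimators of van Eeden (1970), Stone (1975) and Beran (1978) are efficient at many symmetric shapes at once. In these, moving one observation also changes the estimated score, and we know of no proof that any of them preserves order. For symmetric log-concave densities, Wang and Gao (2026) obtain finite sample adaptation up to a universal constant factor. Jaffe, Yang, García Trillos and Sen (2026) trade variance against an averaged sensitivity to displacement of the data.

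The closest work is that of Feng, Kao, Xu and Samworth (2024). Under regularity conditions on the density, they found the least asymptotic variance $1/I_*(g)$ of an M-estimator with convex loss, and attained it with a loss estimated from the data. Their lower bound concerns M-estimators, and their data-driven estimator is not required to preserve order.

We ask what the order axiom costs in Beran's game, and whether there is a best measure of location among those that obey it. The quantity $I_*$ turns out to govern all order preserving functionals and estimators, at every density (Theorems 1, 2 and 5). The main result is that one robust measure in the sense of Bickel and Lehmann is minimax among order preserving functionals at every symmetric density (Theorem 3). Its value at the empirical distribution is an adaptive estimator which preserves order exactly at each sample size (Theorem 6). No smoothness or moment condition is needed. Theorem 4 shows that such uniform optimality is impossible without symmetry. The construction proves existence, and we make no claim about its efficiency in samples of moderate size.

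Densities are taken with respect to Lebesgue measure. The cdf of $g$ is $G$, its quantile function is $Q$, and $E$ denotes expectation when $X$ has cdf $G$. We write $(r*t)(x)=r(x-t)$, and use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$. A *location functional* satisfies $T(g*t)=T(g)+t$. It is *order preserving* if $F\le G$ pointwise implies $T(F)\ge T(G)$. Following Beran, it is *differentiable* at $g$, with derivative $\rho_g\perp g^{1/2}$, if

$$T(f)-T(g)=\langle\rho_g,f^{1/2}-g^{1/2}\rangle+o(\|f^{1/2}-g^{1/2}\|).\tag{1.1}$$

We call $\|\rho_g\|$ the *sensitivity* of $T$ at $g$.

**2. Monotone information.** Let $\Psi$ be the convex cone of bounded, nondecreasing, continuously differentiable functions whose derivative vanishes at $\pm\infty$. For any density $g$, put

$$\Gamma_g(\psi)=2E\psi'(X)-E\psi^2(X),\qquad I_*(g)=\sup_{\psi\in\Psi}\Gamma_g(\psi)=\sup_{\psi\in\Psi}\frac{(E\psi')^2}{E\psi^2},\tag{2.1}$$

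with $0/0=0$. Then $0<I_*(g)\le\infty$. This is Huber's (1981) variational formula for Fisher information, restricted to monotone functions. The form $\Gamma_g$ is the score matching criterion of Cox (1985). For regular densities the next lemma is contained in Feng et al. (2024). We need it for all densities.

LEMMA 1. *Suppose $I_*(g)<\infty$. Then*

(i) *All sequences $\psi_n\in\Psi$ with $\Gamma_g(\psi_n)\to I_*(g)$ converge in $L_2(G)$ to the same nondecreasing function $\psi_g$. Moreover $E\psi_g=0$ and $E\psi_g^2=\lim E\psi_n'=I_*(g)$.*

(ii) *The function $h(u)=\int_u^1\psi_g(Q(v))\,dv$ is concave, vanishes at 0 and 1, is positive in between, and satisfies $g\le h(G)$ a.e.*

(iii) *$E\psi'\le E\psi\psi_g$ for every nondecreasing Lipschitz $\psi\in L_2(G)$.*

*If $I(g)<\infty$, then $I_*(g)\le I(g)$, with equality if and only if $g$ is log-concave.*

PROOF. The identity

$$\tfrac14E(\psi-\tilde\psi)^2=\Gamma_g\big(\tfrac12(\psi+\tilde\psi)\big)-\tfrac12\Gamma_g(\psi)-\tfrac12\Gamma_g(\tilde\psi)$$

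shows that maximizing sequences have a common limit $\psi_g$. An almost surely convergent subsequence gives a nondecreasing version of it on the interval where $0<G<1$. The limit $b=\lim E\psi_n'$ exists, and $2cb-c^2E\psi_g^2=\lim\Gamma_g(c\psi_n)$ is greatest over $c>0$ at $c=1$. Hence $b=E\psi_g^2=I_*$.

For $\psi\in\Psi$, let $n\to\infty$ and then $t\downarrow0$ in $\Gamma_g(\psi_n+t\psi)\le I_*$. This gives $E\psi'\le E\psi\psi_g$. Taking $\psi=\pm1$ completes (i). It follows that $h$ vanishes at both ends. It is concave and not identically zero, hence positive in between.

Since $h(G(x))=\int_x^\infty\psi_g\,g$, Fubini's theorem gives

$$E\psi\psi_g=\int\psi'(x)\,h(G(x))\,dx\tag{2.2}$$

for bounded nondecreasing Lipschitz $\psi$. Truncation extends (2.2) to all $\psi$ in (iii). Every nonnegative continuous function of compact support is the derivative of a member of $\Psi$, so $g\le h(G)$ a.e. Now (iii) follows from (2.2).

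If $I(g)<\infty$ and $s=-g'/g$, integration by parts gives $\Gamma_g(\psi)=I(g)-E(\psi-s)^2$. Thus $I_*\le I$. When $g$ is log-concave, truncating and smoothing $s$ yields equality. Conversely, equality forces $\psi_g=s$. Then $g=h(G)$ is positive where $0<G<1$, and $(\log g)'=-\psi_g$ is nonincreasing there. ∎

Define

$$\iota_g^*=\psi_g/I_*(g),\qquad \rho_g^*=2\iota_g^*g^{1/2},\tag{2.3}$$

both being zero if $I_*(g)=\infty$. Then $\|\rho_g^*\|=2I_*(g)^{-1/2}$. Whether or not $I_*$ is finite,

$$\Gamma_g(\psi_n)\to I_*(g)\quad\text{implies}\quad E\psi_n'\to I_*(g)\ \text{ and }\ \psi_n/E\psi_n'\to\iota^*_g\ \text{ in }L_2(G).\tag{2.4}$$

In the infinite case this holds because $E\psi_n^2\le2E\psi_n'$ for large $n$.

The lower bounds rest on the following lemma. It moves $g$ at least as far as a translation does in the stochastic order, at a Hellinger cost determined by $I_*$ rather than $I$.

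LEMMA 2. *If $I_*(g)<\infty$, there are densities $g_t$, $t>0$, such that $G_t\le G*t$ and*

$$\|g_t^{1/2}-g^{1/2}\|\le\tfrac12tI_*(g)^{1/2},\qquad \lim_{t\downarrow0}\big\|t^{-1}(g_t^{1/2}-g^{1/2})-\tfrac12\psi_gg^{1/2}\big\|=0.\tag{2.5}$$

PROOF. The function $q(u)=\int_{1/2}^udv/h(v)$ maps $(0,1)$ onto an interval $(\alpha,\beta)$. Its inverse, extended by 0 and 1, is a cdf $P$ with continuous density $p=h(P)$. (For regular $g$, this is the log-concave projection of Feng et al.) The function $p^{1/2}$ has derivative $\frac12h'(P)p^{1/2}$ on $(\alpha,\beta)$ and vanishes elsewhere. It is therefore locally absolutely continuous, with $\|(p^{1/2})'\|^2=I_*/4$. Consequently

$$\|p^{1/2}*t-p^{1/2}\|\le\tfrac12tI_*^{1/2},\qquad t^{-1}(p^{1/2}*t-p^{1/2})\to-(p^{1/2})'\ \text{ in }L_2.\tag{2.6}$$

On the interval where $0<G<1$, the function $z=q(G)$ is locally absolutely continuous and $z'=g/h(G)\le1$. Extend it continuously by a constant beyond any finite endpoint. Then $z$ is nondecreasing with Lipschitz constant at most one, and $G=P(z)$. Hence

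$$D_t(x):=P(z(x)-t)\le P(z(x-t))=G(x-t).$$

The function $D_t$ increases from 0 to $m_t=P(\beta-t)$. Put $G_t=D_t+(G*t-m_t)^+$. This is an absolutely continuous cdf, and $G_t\le G*t$ because $D_t\le\min(G*t,m_t)$.

The linear map $Wr=r(z)(z')^{1/2}$ satisfies $\langle Wr,W\tilde r\rangle=\int_\alpha^\beta r\tilde r$. It sends $p^{1/2}$ to $g^{1/2}$, sends $p^{1/2}*t$ to $(D_t')^{1/2}$, and sends $-(p^{1/2})'$ to $\frac12\psi_gg^{1/2}$. Since $g_t\ge D_t'$,

$$\langle g_t^{1/2},g^{1/2}\rangle\ge\langle p^{1/2}*t,p^{1/2}\rangle,$$

which proves the inequality in (2.5). Also, by (2.6),

$$\|g_t^{1/2}-(D_t')^{1/2}\|^2\le1-m_t=\int_\beta^\infty(p^{1/2}*t-p^{1/2})^2=o(t^2).$$

Applying $W$ to the limit in (2.6) finishes the proof. ∎

**3. Minimax order preserving functionals.** In Beran's game, the statistician chooses the derivative $\rho$ at $g$ of a location functional. Nature chooses a unit vector $\delta\perp g^{1/2}$, and the loss is $|\langle\rho,\delta\rangle|$. We now confine the statistician to order preserving functionals.

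THEOREM 1. *Let $T$ be an order preserving location functional and let $I_*(g)<\infty$. Then*

(i) *For every $\varepsilon>0$ there is a density $f$ with $\|f^{1/2}-g^{1/2}\|\le\varepsilon$ and $T(f)-T(g)\ge2\varepsilon I_*(g)^{-1/2}$.*

(ii) *If $T$ is differentiable at $g$, then $\langle\rho_g,\psi_gg^{1/2}\rangle\ge2$. Hence $\|\rho_g\|\ge2I_*(g)^{-1/2}$, with equality only if $\rho_g=\rho_g^*$.*

PROOF. By Lemma 2, $T(g_t)\ge T(g*t)=T(g)+t$. For (i), take $t=2\varepsilon I_*^{-1/2}$. For (ii), divide by $t$, let $t\downarrow0$, and apply the Cauchy–Schwarz inequality. ∎

THEOREM 2. *For each density $g$ there is an order preserving location functional which is differentiable at $g$ with derivative $\rho_g^*$.*

PROOF. Take $\psi_k\in\Psi$ with $\Gamma_g(\psi_k)\to I_*(g)$. By adding small multiples of $\arctan$ and centering, we may suppose that $\psi_k'>0$ and $E\psi_k=0$. Let $\mu_k(f)$ be the root of $\int\psi_k(x-\mu)f(x)\,dx=0$. This is an order preserving location functional with $\mu_k(g)=0$. Since $\psi_k$ is bounded and strictly increasing, changes sign, and has a bounded continuous derivative, Theorem 4 of Beran (1977) applies. It states that $\mu_k$ is differentiable at $g$ with derivative $\rho_k=2\psi_kg^{1/2}/E\psi_k'$. By (2.4), $\rho_k\to\rho_g^*$.

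Write $\Delta=f^{1/2}-g^{1/2}$. Choose $\varepsilon_k\downarrow0$ so that $|\mu_k(f)-\langle\rho_k,\Delta\rangle|\le\|\Delta\|/k$ when $\|\Delta\|\le\varepsilon_k$. Put $T_1=\mu_1$ and

$$T_k=\operatorname{median}\{T_{k-1}-2^{-k}\varepsilon_k,\ \mu_k,\ T_{k-1}+2^{-k}\varepsilon_k\}.$$

These are order preserving location functionals, and so is their uniform limit $T$.

If $\varepsilon_{k+1}<\|\Delta\|\le\varepsilon_k$, then $|T(f)-T_k(f)|\le2^{-k}\|\Delta\|$. Fix $j$. For small $\|\Delta\|$ we have $k\ge j$ and, by continuity at $g$, $T_j(f)=\mu_j(f)$. Then $T_k(f)$ is a convex combination of $\mu_j(f),\dots,\mu_k(f)$. Therefore

$$\limsup_{\|\Delta\|\to0}\frac{|T(f)-\langle\rho_g^*,\Delta\rangle|}{\|\Delta\|}\le\frac1j+\sup_{i\ge j}\|\rho_i-\rho_g^*\|.$$

Let $j\to\infty$. ∎

Thus the restricted game has value $2I_*(g)^{-1/2}$ at every density. When $I_*$ is finite, $(\rho_g^*,\rho_g^*/\|\rho_g^*\|)$ is a saddle point. When $I(g)$ is finite, the value agrees with Beran's exactly if $g$ is log-concave.

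REMARK. Shifting a little mass from one interval to another on its right makes a distribution stochastically larger. So for an order preserving functional, the $G$-average of the influence curve $\rho_g/(2g^{1/2})$ over the first interval cannot exceed its average over the second. Consider Beran's functional for the standard normal density $\varphi$, with the arctangent M-functional as initial value. By his formula (2.7), its influence curve at a density $g$ symmetric about zero is $x(\varphi/g)^{1/2}$ plus a bounded function. If $g$ is continuous and vanishes only at $\pm1$, this tends to infinity at $x=1$. Hence that functional does not preserve order.

**4. A uniformly minimax functional.** The functional in Theorem 2 depends on $g$. For symmetric densities this dependence can be removed.

THEOREM 3. *Let $0<\tau<\frac12$. There is a functional $T$, defined for all distributions on the line, such that*

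(i) *$T$ is order preserving and equivariant under all maps $x\mapsto ax+b$.*

(ii) *$T$ is weakly continuous, and $Q(\frac12-\tau)\le T(G)\le Q(\frac12+\tau)$.*

(iii) *$T$ is differentiable at every density.*

(iv) *At every density $g$ symmetric about some point, the derivative of $T$ is $\rho_g^*$.*

In particular, $T$ is minimax robust in Beran's unrestricted sense at every symmetric log-concave density with finite Fisher information.

We will join together one-step functionals with estimated scores, of the kind familiar from adaptive estimation. Changing the score has little effect on such a functional when the distribution is nearly symmetric. Each one therefore preserves order, with a margin, close enough to symmetry. We pass from each to the next so slowly that the margin is never used up.

Let $J$ be a smooth probability density with compact support in $(\frac12,\frac12+\tau)$. Put

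$$U=\int_0^1J(u)Q(u)\,du,\qquad L=\int_0^1J(1-u)Q(u)\,du,\qquad M=\frac{U+L}2,\qquad S=\frac{U-L}2.$$

The functionals $U$ and $L$ are weakly continuous and order preserving. We have $S\ge0$, and $S>0$ when $G$ is continuous. When $S>0$, write $Y=(X-M)/S$.

Let $\lambda(y)=(1+y^2)^{-1}$. Let $\mathscr R$ be the class of smooth functions $r$ with $r'=O(\lambda)$ and $r''=O(\lambda^{3/2})$. Such functions are bounded. A *smooth invariant* is an expression

$$B=\Theta\big(Er_1(Y),\dots,Er_l(Y)\big),\qquad r_i\in\mathscr R,$$

where $\Theta$ is smooth near the compact box $\prod_i[\inf r_i,\sup r_i]$. With it we associate the function $\Lambda(y)=\sum_i\Theta_ir_i'(y)$, where $\Theta_i$ is the $i$th partial derivative evaluated at the moments of $G$.

LEMMA 3. *Let $B$ be a smooth invariant, and let $A=M+SB$, with $A=M$ when $S=0$. Then $A$ is weakly continuous, and*

(i) *$A$ is order preserving if, for every $G$ with $S>0$,*

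$$\Lambda\ge0,\qquad E\Lambda(Y)+|B-EY\Lambda(Y)|\le1.\tag{4.1}$$

(ii) *If $S(G)>0$ and $\sup|F-G|\le\varepsilon\le\varepsilon_0$, then each moment $Er_i(Y)$ differs between $F$ and $G$ by at most $KC\varepsilon$, and*

$$\Big|A(F)-A(G)-\int\iota\,d(F-G)\Big|\le KC\varepsilon^2,\qquad\sup|\iota|\le KC,\tag{4.2}$$

*where*

$$\iota(x)=S\sum_i\Theta_i\,r_i\Big(\frac{x-M}S\Big)+[1-E\Lambda(Y)]\,\iota_M(x)+[B-EY\Lambda(Y)]\,\iota_S(x).\tag{4.3}$$

*The numbers $K$ and $\varepsilon_0>0$ and the bounded functions $\iota_M,\iota_S$ depend only on $G$. The number $C$ depends only on $\Theta$ and the $r_i$.*

PROOF. The invariant $B$ is bounded, and it is weakly continuous where $S>0$. This gives continuity of $A$.

For (i), take two ordered quantile functions. By continuity, we may truncate both and add a small multiple of $u$ to both, so that they are bounded and strictly increasing. Join them by $Q+t\xi$, $0\le t\le1$, where $\xi\ge0$. Along this path $S>0$. Also $\dot U,\dot L\ge0$, so $|\dot S|\le\dot M$. Regarding $Y$ and $\xi$ as functions of a uniform variable, we have $\dot Y=(\xi-\dot M-Y\dot S)/S$. Hence

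$$\dot A=E[\Lambda(Y)\xi]+[1-E\Lambda(Y)]\dot M+[B-EY\Lambda(Y)]\dot S,$$

which is nonnegative under (4.1).

For (ii), let $\bar J(u)=\int_0^uJ$. Then $U(F)-U(G)=-\int[\bar J(F)-\bar J(G)]\,dx$. For small $\varepsilon$, the integrand vanishes outside a bounded interval depending only on $G$. Taylor's formula gives

$$U(F)-U(G)=\int\iota_U\,d(F-G)+O(\varepsilon^2),\qquad\iota_U(x)=\int_{-\infty}^xJ(G(y))\,dy.$$

The same argument applies to $L$. So the increments $\Delta M$ and $\Delta S$ have such expansions, with functions $\iota_M,\iota_S$ of bounded variation, and both are $O(\varepsilon)$.

For $r\in\mathscr R$, the functions $r$, $r'$ and $yr'$ have bounded variation, while $r''$, $yr''$ and $y^2r''$ are bounded. Changing $(M,S)$ by $O(\varepsilon)$ therefore changes $r((x-M)/S)$ by a function of total variation $O(\varepsilon)$. Its integral against $F-G$ is $O(\varepsilon^2)$. By Taylor's formula in $(M,S)$, the increment of $Er(Y)$ is thus

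$$\int r\Big(\frac{x-M}S\Big)d(F-G)-S^{-1}\big[Er'(Y)\,\Delta M+EYr'(Y)\,\Delta S\big]+O(\varepsilon^2).$$

Each implied constant is a factor depending on $G$ times a factor depending on $r$. Taylor's formula for $\Theta$ on its box now gives (4.2) and (4.3). ∎

PROOF OF THEOREM 3. *The one-step functionals.* Consider odd functions $c\arctan+\psi$, where $c>0$ and $\psi$ is smooth and nondecreasing, with derivative of compact support. They are dense among the odd members of $\Psi$ in the norm $\sup|\psi|+\sup|\psi'|$. Choose a dense sequence $\psi_1,\psi_2,\dots$ of them, with $\psi_1=\arctan$. The functions $\psi_j$, $\psi_j^2$, $\psi_j'$ and $y\psi_j'$ all belong to $\mathscr R$. For $1\le j\le k$ define

$$\Gamma_j=2E\psi_j'(Y)-E\psi_j^2(Y),\qquad w_{kj}=\frac{e^{k\Gamma_j}}{\sum_{i\le k}e^{k\Gamma_i}},\qquad\bar\psi_k=\sum_{j\le k}w_{kj}\psi_j,$$

$$d_k=k^{-1}+E\bar\psi_k'(Y),\qquad B_k=d_k^{-1}E\bar\psi_k(Y),\qquad\Lambda_k^\circ=d_k^{-1}\bar\psi_k'.$$

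Also put $B_0=\frac14E\psi_1(Y)$ and $\Lambda_0^\circ=\frac14\lambda$. Each $B_k$ is a smooth invariant. Let $A_k=M+SB_k$. Asymmetry will be measured by the nondecreasing sequence

$$a_k=\Big\{\sum_{j\le k}\big([E\psi_j(Y)]^2+[EY\psi_j'(Y)]^2\big)\Big\}^{1/2}.$$

Each $\psi_j'$ is bounded, and is at least a positive multiple of $\lambda$. So for $k\ge1$ there is $\gamma_k>0$ such that, for all $G$ and for $i=k-1,k$,

$$\Lambda_i^\circ\ge\gamma_k\lambda,\qquad E\Lambda_i^\circ(Y)\le1-\gamma_k.\tag{4.4}$$

Let $\Lambda_i$ be the function associated with $B_i$. The difference $\Lambda_i-\Lambda_i^\circ$ comes from differentiating the coefficients $w_{ij}/d_i$, so each of its terms carries a factor $E\psi_j(Y)$. Writing $O_k$ for a bound whose constant depends only on $k$, we have for $i=k-1,k$

$$\Lambda_i-\Lambda_i^\circ=O_k(a_k\lambda),\qquad B_i=O_k(a_k),\qquad EY\Lambda_i^\circ(Y)=O_k(a_k).\tag{4.5}$$

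*Joining two of them.* Let $\eta_k>0$. Since $\int_0^{\eta_k}da/a=\infty$, there are a number $\eta_k'\in(0,\eta_k)$ and a smooth function $\chi_k$ with values in $[0,1]$ such that

$$\chi_k=1\ \text{ on }[0,\eta_k'],\qquad\chi_k=0\ \text{ on }[\eta_k,\infty),\qquad|a\chi_k'(a)|\le\eta_k.$$

This is the usual logarithmic cutoff. Consider the smooth invariant

$$B=B_{k-1}+\chi_k(a_k)(B_k-B_{k-1})\tag{4.6}$$

at a distribution with $a_k<\eta_k$. Differentiating the cutoff contributes $O_k(a_k|\chi_k'(a_k)|\lambda)=O_k(\eta_k\lambda)$ to $\Lambda$. Hence, by (4.5),

$$\Lambda=(1-\chi_k)\Lambda_{k-1}^\circ+\chi_k\Lambda_k^\circ+O_k(\eta_k\lambda),\qquad B-EY\Lambda(Y)=O_k(\eta_k).$$

In view of (4.4), condition (4.1) holds at this distribution provided $\eta_k\le\eta_k^\circ$, where $\eta_k^\circ>0$ depends only on $k$.

*Definition of $T$.* Choose $C_k$, depending only on $k$, with three properties:

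- $|B_k-B_{k-1}|\le C_ka_k$;
- (4.2) holds for $A_k$ with $C=C_k$;
- in the setting of Lemma 3(ii), $|a_k(F)-a_k(G)|\le KC_k\varepsilon$.

Starting with $\eta_0'=1$, define in turn

$$N_k=\max(2,\,C_k,\,1/\eta_{k-1}'),\qquad\eta_k=\min(\eta_k^\circ,N_k^{-4}),$$

and then $\chi_k$ and $\eta_k'$. Thus $N_{k+1}\ge N_k^4$ and $\eta_{k+1}<\eta_k'$. Put

$$T=M+S\Big[B_0+\sum_{k\ge1}\chi_k(a_k)(B_k-B_{k-1})\Big],\tag{4.7}$$

with $T=M$ when $S=0$. The $k$th term of the series is at most $C_k\eta_k\le N_k^{-3}$ in absolute value. So the series converges uniformly, and the bracket is at most $\pi/8+1/4<1$ in absolute value. Thus $T$ is weakly continuous and $L\le T\le U$, which proves (ii).

*Equivariance and order.* Increasing affine maps leave $Y$ unchanged. Reflection changes the signs of $M$ and of every $B_k$, and fixes $S$ and every $a_k$. At a point mass $T=M$. Hence $T$ is equivariant.

For order preservation it suffices to verify (4.1) for the bracket in (4.7) with the series stopped at an arbitrary index $m$. If $a_1\ge\eta_1$, all the cutoffs vanish together with their derivatives. Then $B=B_0$ and $\Lambda=\lambda/4$, and (4.1) holds because $\frac14+\frac\pi8+\frac18<1$.

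Otherwise let $k\le m$ be the largest index with $a_k<\eta_k$. Later cutoffs vanish together with their derivatives. Earlier ones are locally equal to one, since $a_j\le a_k<\eta_j'$ for $j<k$. The stopped sum therefore agrees to first order with (4.6), for which (4.1) has been verified. This proves (i).

*Asymmetric densities.* If $E\psi_j(Y)=0$ for every $j$, then $E\psi(Y)=E\psi(-Y)$ for every $\psi\in\Psi$, and $Y$ is symmetric. So at an asymmetric density $g$, some $a_j$ is positive. All but finitely many terms of (4.7) then vanish throughout a weak neighbourhood of $G$. Hence $T$ satisfies (4.2) near $G$, with a bounded $\iota$.

For a density $f$ and $\Delta=f^{1/2}-g^{1/2}$, we have

$$\sup|F-G|\le\|\Delta\|,\qquad\int\iota\,d(F-G)=2\langle\iota g^{1/2},\Delta\rangle+\int\iota\Delta^2.\tag{4.8}$$

After centering $\iota$, it follows that $T$ is differentiable at $g$ with derivative $2(\iota-E\iota)g^{1/2}$.

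*Symmetric densities.* Now let $g$ be symmetric. Then $M$ is its centre, every $a_k$ vanishes, and $T(G)=A_k(G)=M$. By (4.3) and (4.5), the function $\iota$ for $A_k$ is

$$\iota_k(x)=\frac S{d_k}\,\bar\psi_k\Big(\frac{x-M}S\Big)+\frac{\iota_M(x)}{kd_k}.$$

The criterion (2.1) for $Y$ is concave, and is unchanged when $\psi(y)$ is replaced by $-\psi(-y)$. Its supremum $S^2I_*(g)$ may therefore be taken over odd functions, and it equals $\sup_j\Gamma_j$. By concavity, its value at $\bar\psi_k$ is at least

$$\sum_{j\le k}w_{kj}\Gamma_j\ge\max_{j\le k}\Gamma_j-k^{-1}\log k.$$

So $S^{-1}\bar\psi_k((x-M)/S)$ is a maximizing sequence for $\Gamma_g$. From (2.4) we conclude that

$$\iota_k\to\iota_g^*\quad\text{in }L_2(G).\tag{4.9}$$

For small $\varepsilon$, let $m=m(\varepsilon)$ be the largest index with $N_m\le\varepsilon^{-1/2}$. Then $m\to\infty$ as $\varepsilon\to0$. Suppose $\sup|F-G|\le\varepsilon$. For small $\varepsilon$,

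$$a_{m-1}(F)\le KN_{m-1}\varepsilon\le K\varepsilon^{7/8}\le\varepsilon^{1/2}\le N_m^{-1}\le\eta_{m-1}'.$$

Thus the first $m-1$ cutoffs equal one at $F$. The terms of the series beyond the $m$th total at most $2N_{m+1}^{-3}\le2\varepsilon^{3/2}$ in absolute value. The remainders (4.2) for $A_{m-1}$ and $A_m$ are at most $KN_m\varepsilon^2\le K\varepsilon^{3/2}$. Writing $\chi=\chi_m(a_m(F))\in[0,1]$, we obtain

$$T(F)-T(G)=(1-\chi)\int\iota_{m-1}\,d(F-G)+\chi\int\iota_m\,d(F-G)+O(\varepsilon^{3/2}),\tag{4.10}$$

uniformly over all distributions $F$ with $\sup|F-G|\le\varepsilon$.

For a density $f$, take $\varepsilon=\|\Delta\|$ and use (4.8). Since $\iota_{m-1}$ and $\iota_m$ are bounded by $K\varepsilon^{-1/2}$, the quadratic terms are $O(\varepsilon^{3/2})$. By (4.9),

$$T(f)-T(g)=\langle\rho_g^*,\Delta\rangle+o(\|\Delta\|).$$

This proves (iv) and completes the proof of (iii). ∎

Without symmetry there is no such functional, even if order preservation is abandoned and a constant factor is conceded.

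THEOREM 4. *If a location functional is differentiable at every log-concave density with finite Fisher information, then $I(g)\|\rho_g\|^2$ is unbounded over these densities.*

PROOF. Fix $0<\eta<1$. Let $g^{1/2}=v/\|v\|$, where

$$v(x)=\exp\{-(a-x)^+/r-(x-b)^+/s\},\qquad1\le b-a\le2,\quad r,s\in[\eta,1].$$

Then $g$ is log-concave, $1\le\|v\|^2\le3$, and $I(g)=2(r^{-1}+s^{-1})/\|v\|^2$.

Start at $(a,b,r,s)=(0,1,\eta,1)$ and move one parameter at a time:

$$b\to2,\qquad s\to\eta,\qquad r\to1,\qquad a\to1,\qquad r\to\eta,\qquad s\to1.$$

The final density is the initial one translated by 1. Throughout, $\min(r,s)=\eta$, so $I(g)\ge2/(3\eta)$.

We have $\|\partial v/\partial b\|=(2s)^{-1/2}$ and $\|\partial v/\partial s\|=\frac12s^{-1/2}$, and similarly for $a$ and $r$. Normalizing $v$ does not increase these speeds. So the path of $g^{1/2}$ has length at most $4+2^{1/2}<6$. The functional increases by 1 along the path. By the mean value theorem, $\|\rho_g\|\ge1/6$ at some point of it, and there $I(g)\|\rho_g\|^2\ge1/(54\eta)$. ∎

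**5. Order preserving estimators.** Let $X_1,\dots,X_n$ be independent with density $g$. An *order preserving location estimator* is a function $\hat T_n$ on $R^n$ which is translation equivariant and nondecreasing in each argument. The following bounds do not require it to come from a functional or to be asymptotically linear. We write $\Phi$ for the standard normal cdf.

THEOREM 5. *Suppose $I_*(g)<\infty$, and let $\hat T_n$ be order preserving location estimators. Then*

(i) *$n\operatorname{Var}_g\hat T_n\ge1/I_*(g)$ for every $n$.*

(ii) *For every $\ell>0$,*

$$\limsup_{n\to\infty}\,\sup_c\,P_g[c<\hat T_n\le c+\ell n^{-1/2}]\le2\Phi\big(\tfrac12\ell I_*(g)^{1/2}\big)-1.\tag{5.1}$$

The right side of (5.1) is the greatest probability that $N(0,1/I_*(g))$ gives to an interval of length $\ell$.

PROOF. The estimator is Lipschitz, hence differentiable almost everywhere. By equivariance, its partial derivatives sum to one. Assume its variance is finite, and apply Lemma 1(iii) to each argument with the others held fixed. This gives

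$$E\Big[\hat T_n\sum_i\psi_g(X_i)\Big]\ge\sum_iE\,\partial_i\hat T_n=1.$$

The sum $\sum_i\psi_g(X_i)$ has mean zero and variance $nI_*$. So (i) follows from the Cauchy–Schwarz inequality.

For (ii), put $t=\ell n^{-1/2}$. By Lemma 2 and order preservation,

$$P_g[\hat T_n\le c]=P_{g*t}[\hat T_n\le c+t]\ge P_{g_t}[\hat T_n\le c+t].$$

The probability in (5.1) is therefore at most the total variation distance between the two product measures. This distance is $E(1-e^{L_n})^+$, where $L_n=\sum_i\log[g_t(X_i)/g(X_i)]$.

We use Le Cam's expansion in the form given by Beran (1977, (4.3)). If $n^{1/2}(g_{(n)}^{1/2}-g^{1/2})\to\beta$ in $L_2$, then under $g$ the log-likelihood ratio of $g_{(n)}$ to $g$ is

$$2n^{-1/2}\sum_i\beta(X_i)g^{-1/2}(X_i)-2\|\beta\|^2+o_p(1).\tag{5.2}$$

By (2.5) this applies with $\beta=\frac12\ell\psi_gg^{1/2}$. Thus $L_n$ converges in law to $N(-\sigma^2/2,\sigma^2)$ with $\sigma^2=\ell^2I_*$, and $E(1-e^{L_n})^+\to2\Phi(\sigma/2)-1$. ∎

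THEOREM 6. *Let $T$ be the functional (4.7), and let $G_n$ be the empirical cdf. Then $T(G_n)$ is an affine equivariant, order preserving location estimator. For every density $g$,*

$$n^{1/2}[T(G_n)-T(g)]=n^{-1/2}\sum_{i=1}^n\frac{\rho_g(X_i)}{2g^{1/2}(X_i)}+o_p(1).\tag{5.3}$$

*If $g$ is symmetric about $\mu$, then $n^{1/2}[T(G_n)-\mu]$ converges in law to $N(0,1/I_*(g))$. The limit is degenerate when $I_*(g)=\infty$.*

PROOF. The first assertion follows from Theorem 3(i). Recall that $\sup|G_n-G|=O_p(n^{-1/2})$. If $g$ is asymmetric, $T$ satisfies (4.2) near $G$, and (5.3) follows.

If $g$ is symmetric, take $\varepsilon=n^{-2/5}$. With probability tending to one, (4.10) applies to $F=G_n$, with remainder $O(n^{-3/5})$. The index $m$ is nonrandom. By (4.9) and Chebyshev's inequality,

$$n^{1/2}\int(\iota_j-\iota_g^*)\,d(G_n-G)\to0\quad\text{in probability, for }j=m-1,\ m.$$

The random weight $\chi$ lies in $[0,1]$, so (5.3) follows. Finally, $T(g)=\mu$ and $E(\iota_g^*)^2=1/I_*(g)$. ∎

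REMARK. By (5.2), (5.3), Theorem 3(iii) and Le Cam's third lemma, $T(G_n)$ is a regular estimator of $T(g)$ at every density. Its limit $N(0,\frac14\|\rho_g\|^2)$ is the optimal one in Theorem 6 of Beran (1977). No density estimate is involved.

EXAMPLE. Up to $o_p(n^{-1/2})$, the single estimator $T(G_n)$ equals the mean in normal samples, the median in double exponential samples, and the Hodges–Lehmann estimator in logistic samples. For a uniform density, scores which vary only near the endpoints show that $I_*=\infty$. There the error is $o_p(n^{-1/2})$.

For the Cauchy density, Feng et al. (2024) found $I_*/I\approx0.88$ as the best efficiency of a convex M-estimator. By Theorem 5, no order preserving location estimator does better, even with the shape known. By Theorem 6, $T(G_n)$ attains this efficiency without knowing it.

Finally, let $g$ be symmetric with $c\varphi\le g\le C\varphi$, where $\varphi$ is the standard normal density and $0<c\le C<\infty$. Then $I_*(g)\le C^2/c$ by (2.1), even if $g$ has jumps and hence infinite Fisher information. Order preserving location estimators cannot then improve on the rate $n^{-1/2}$, and $T(G_n)$ attains the bound (5.1).
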